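# A DEPTH THRESHOLD FOR IMITATING BANDIT MIRROR DESCENT WITH BOUNDED TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for in-context game playing rest on a Transformer that reproduces a learning algorithm from its recorded actions and payoffs. For online mirror descent (OMD) with bandit feedback, the existing construction has depth proportional to the horizon $T$. We study how far this depth can be reduced when weights and activations are polynomially bounded. Take a zero-sum matrix game whose losses have densities and whose equilibrium is unique and fully mixed. Suppose that OMD on importance-weighted losses, with any smooth regularizer and step size $(\log T)/T\ll\eta\ll1$, converges in self-play. Then below depth of order $\eta T/\log T$ the imitation error is $\Omega(\sqrt\eta)$, at any width and on OMD's own trajectories. For suitably tuned Euclidean OMD and near-uniform equilibria, we give matching constructions that use positional encodings. Depth $O(\log T)$ attains error $O(\sqrt\eta)$, and depth $O(\eta T)$ attains any inverse-polynomial error. If this teacher subtracts 1 from every loss, it still converges, and depth $O(\log T)$ already attains any inverse-polynomial error.

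## 1 INTRODUCTION

A Transformer pre-trained on the trajectories of a learning algorithm can go on to learn new tasks with frozen weights (Laskin et al., 2023). The usual theory of this ability has two steps (Lin et al., 2024). A construction shows that some Transformer reproduces the teacher up to a realizability error $\epsilon_{\rm real}$. A statistical argument then shows that pre-training finds a comparable model.

Shi et al. (2024) carried out this program for V-learning in zero-sum games. The paper *Provable Strategic In-Context Learning of Transformers*, cited below as [S], replaces V-learning by Euclidean OMD in order to obtain last-iterate guarantees. It interprets its results as a tradeoff between model size and accuracy.

Both constructions spend a block of layers on each update, and neither paper proves a lower bound. The accuracy required is also severe, since the duality gap bound of [S] contains the term $\sqrt{\epsilon_{\rm real}T}$. This leads to our question:

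**How accurately can a Transformer of a given depth imitate bandit OMD on its own self-play data?**

We answer it for Transformers with polynomially bounded weights and activations, in games whose losses have densities and whose equilibrium is unique and fully mixed.

1. **An error floor.** Suppose that OMD on importance-weighted losses converges with step size $(\log T)/T\ll\eta\ll1$. Then depth $o(\eta T/\log T)$ forces error $\Omega(\sqrt\eta)$. This covers the Euclidean, entropic and log-barrier regularizers and uses no complexity assumption.

2. **Matching constructions.** For Euclidean OMD with an explicit tuning and a near-uniform equilibrium, the best error is $\Theta(\sqrt\eta)$ at every depth from order $\log T$ to order $\eta T/\log T$. At depth $O(\eta T)$ it drops below any fixed power of $1/T$.

3. **A teacher that is easy to imitate.** In the setting of item 2, shifting all losses by $-1$ preserves convergence and reduces the depth needed for inverse-polynomial error to $O(\log T)$.

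4. **A nearly optimal imitator that cannot learn.** In the same setting, one attention layer that ignores payoffs has last-round error $O(\sqrt\eta\log T)$.

## 2 RELATED WORKS

**Provable In-context Learning** Bai et al. (2023) and Lin et al. (2024) developed the ReLU-attention constructions on which ours build. Shi et al. (2024) and [S] are the closest upper bounds, and we know of no earlier lower bound on their realizability error. Finite-state recursions can be simulated in logarithmic depth (Liu et al., 2023). Anand et al. (2026) simulate online learners by carrying the state in recurrent latent tokens, which lie outside our model.

**Learning in Zero-sum Games** Under bandit feedback, Cai et al. (2023) proved a high-probability last-iterate rate of $\tilde O(t^{-1/8})$ for entropic OMD. Fiegel et al. (2026) obtained $\tilde O(t^{-1/4})$ with the log-barrier. Our lower bound applies to both algorithms.

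**Instability and Imitation** Gonzalez et al. (2025) show that a positive Lyapunov exponent makes optimization-based parallel evaluation ill-conditioned. They also observe that stable observers of chaotic systems parallelize well, and our shallow imitator is such an observer. Our lower bound is not tied to a particular solver, and it accounts for what the sampled actions reveal about the state. Simchowitz et al. (2025) study imitation errors that compound at deployment, whereas ours arise on the training distribution.

Several of our tools are classical. That unstable systems need a steady supply of information is the content of data-rate theorems (Tatikonda & Mitter, 2004). Our score recursion is in the spirit of the posterior Cramér–Rao bound (Tichavský et al., 1998). The constructions use parallel Picard iteration (as in Shih et al., 2023) and Legendre kernels (Tsybakov, 2009). Predicting an expert from its past actions is the copycat problem (Wen et al., 2020).

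## 3 PRELIMINARY

### 3.1 TWO-PLAYER ZERO-SUM GAME

Each player has $A\ge2$ actions. In round $t$ they independently draw $a_t\sim x_t$ and $b_t\sim y_t$. A loss $\ell_t\in[0,1]$ is then drawn from a distribution $\nu_{a_tb_t}$ with mean $G_{a_tb_t}$. The $x$-player loses $\ell_t$ and the $y$-player loses $1-\ell_t$. Each sees only its own action and loss. The duality gap of $(x,y)$ is $\max_b(x^\top G)_b-\min_a(Gy)_a$.

Write $z_t=(x_t,y_t)$, let $u$ be the uniform distribution, and put $v_a=e_a-u$. Unmarked norms are Euclidean or operator norms.

**Definition 3.1** *A game is **regular** if every $\nu_{ab}$ has a density and $G$ has a unique equilibrium $z^*=(x^*,y^*)$, which is fully mixed. It is **central** if, in addition, all $G_{ab}\in[0.1,0.9]$ and $\|z^*-(u,u)\|\le1/(10A)$.*

Small perturbations of matching pennies and rock-paper-scissors, suitably scaled and with continuous noise, are central. The game is fixed as $T\to\infty$, and $c,C$ denote positive constants independent of $T$.

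### 3.2 IN-CONTEXT LEARNING

**The Teacher** The data come from self-play of OMD. With regularizer $\psi$, Bregman divergence $D_\psi$ and $x_1=u$, the update is

$$x_{t+1}=\arg\min_{x\in\Delta(A),\ \min_ax_a\ge\omega_t}\big\{\eta_t\langle x,g_t\rangle+D_\psi(x,x_t)\big\},\qquad g_t=\frac{\ell_t-\alpha}{x_{t,a_t}+\beta_t}\,e_{a_t}+\kappa_t\nabla\psi(x_t).\tag{1}$$

The $y$-player uses the same rule with $(b_t,1-\ell_t)$. All parameters are deterministic. We call $\alpha=0$ the **loss form** and $\alpha=1$ the **gain form**. The update of [S] descends along nonnegative feedback, so it is the loss form with $\psi=\frac12\|x\|^2$.

The **tuned Euclidean teacher** has $\psi=\frac12\|x\|^2$, $\omega_t=1/(AT^2)$ and constant parameters

$$\eta=T^{-\bar\eta},\qquad\beta=\sqrt\eta,\qquad\kappa=T^{-\bar\kappa},\qquad 0<\bar\kappa<\min\{\bar\eta/2,\,1-\bar\eta\}.$$

Any $\bar\eta\in(0,1)$ is allowed. We take the stabilizing sign for $\kappa$. We do not use the values $\eta=T^{-5/3}$, $\beta=T^{-1/3}$ from the appendix of [S], because under them the policy moves by only $O(T^{-1/3})$ in total.

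**Imitation Error** A predictor $f$ maps $D_{t-1}=(a_j,\ell_j)_{j<t}$ to a policy. Following Definition 4.1 of [S], set

$$\mathrm{err}_t(f)=\mathbb E\,\mathrm{TV}\big(x_t,f(D_{t-1})\big),\qquad\epsilon_{\rm real}(\Theta)=\inf_{f\in\Theta}\max_{t\le T}\mathrm{err}_t(f),$$

where the expectation is over the teacher's self-play.

### 3.3 ALGORITHMS INDUCED BY TRANSFORMERS

Token $j$ is a function of $(a_j,\ell_j,j)$, so positional encodings are allowed. As in Section 3.3 of [S], the teacher's policy is not an input. With $\sigma$ the ReLU, each of the $L$ layers adds one of the following to token $h_i$:

$$\sum_m\frac1i\sum_{j\le i}\sigma(\langle W^Q_mh_i,W^K_mh_j\rangle)W^V_mh_j,\qquad\sum_m\sigma(\langle W^Q_mh_i,W^K_mh_i\rangle)W^V_mh_i,\qquad W_1\sigma(W_2h_i).$$

These are the masked attention, self-attention and MLP layers of [S]. The policy is the softmax of a linear readout of the last token, and it is uniform on the empty history.

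The Transformer has **norm** $F\ge2$ if $F$ bounds every operator norm, each layer's $\sum_m\|W_m^V\|$, and the Lipschitz constant of the embedding in $\ell_j$. It has **range** $R\ge2$ if every token has norm at most $R$ at every layer on every input. No range is imposed in [S], whereas Lin et al. (2024) enforce one by clipping.

## 4 MAIN RESULTS

### 4.1 LIMITS OF REALIZING OMD WITH TRANSFORMERS

The obstruction already appears for Euclidean OMD with two actions and $\beta=\kappa=0$. If $x$ is the probability of the first action, the two possible updates are

$$x\mapsto x-\frac{\eta\ell}{2x},\qquad x\mapsto x+\frac{\eta\ell}{2(1-x)}.$$

For $\ell>0$, both have slope greater than one. In live play, a larger $x$ also makes the first update more likely, which cancels the expansion on average. On a recorded history the actions are fixed, so small errors grow like $e^{c\eta t}$. A predictor can correct itself from the recorded actions, and the issue is how much this helps.

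**Assumption 4.1 (Convergent teacher)** *The regularizer $\psi$ is fixed and convex, and it is $C^3$ with positive definite Hessian on $(0,\infty)^A$. For $t\in[T/2,T]$ we have $\eta_t\in[\eta,2\eta]$, where $\eta\to0$ and $\eta T/\log T\to\infty$. On these rounds $\beta_t\ge0$, $\omega_t\ge0$ and $|\kappa_t|$ tend to zero uniformly. For some $r_T\to0$, the event*

$$\mathcal E=\{\|z_t-z^*\|\le r_T\text{ for all }t\in[T/2,T]\}$$

*has probability at least $1/2$.*

**Theorem 4.1** *Let the game be regular, and let the teacher be in loss form and satisfy Assumption 4.1. There are $c_0,c>0$ such that, for all large $T$ and all $t\in[3T/4,T]$,*

$$\mathrm{err}_t(f)\ge c\sqrt\eta$$

*in each of the following cases:*

1. *$f$ is any predictor that reads only the first $\lfloor c_0\eta T\rfloor$ binary digits of each loss;*
2. *$f$ is a Transformer, of any width and number of heads, with $L\log_2(FR)\le c_0\eta T/12$.*

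The tuned Euclidean teacher in loss form satisfies the assumption in every regular game (Lemma D.1). The algorithms of Cai et al. (2023) and Fiegel et al. (2026) are loss-form instances of (1), with $\eta\asymp T^{-5/8}$ and $\eta\asymp T^{-3/4}$ respectively. Their rates, quoted in Section 2, hold for all rounds simultaneously, so uniqueness of the equilibrium gives the assumption for them too.

**Remark 4.1** *For the models in Theorem 4.1, the term $\sqrt{\epsilon_{\rm real}T}$ in Theorem 4.2 of [S] is $\Omega(T^{1/4})$, so it grows with the trajectory length. By Pinsker's inequality, their expected log-loss per trajectory also exceeds the teacher's by $\Omega(\eta T)$.*

### 4.2 MATCHING CONSTRUCTIONS

Two ideas give the upper bounds. Picard iteration updates all positions at once and needs about $\eta T$ sweeps. In the gain form the updates contract, so only the last $O(\eta^{-1}\log T)$ rounds matter.

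**Theorem 4.2** *Fix $A$, $K\ge1$ and the exponents of the tuned Euclidean teacher. There are Transformers $\mathrm{TF}_0$ of depth $O(\eta T)$ and $\mathrm{TF}_1$ of depth $O(\log T)$, independent of the game, with dimension $O(A)$, $O(1)$ heads, and MLP width, norm and range $T^{O(1)}$. In every central game, for all large $T$ and all $t\le T$:*

1. *for the loss-form teacher, $\mathrm{err}_t(\mathrm{TF}_0)\le T^{-K}$;*
2. *for the gain-form teacher, $\mathrm{err}_t(\mathrm{TF}_1)\le T^{-K}$;*
3. *for the loss-form teacher, $\mathrm{err}_t(\mathrm{TF}_1)\le C\sqrt\eta$.*

The constructions do not need the exact-division assumption of Shi et al. (2024) and [S]. Theorems 4.1 and 4.2 together give the tradeoff between depth and accuracy.

**Corollary 4.1** *Fix a central game, the loss-form tuned Euclidean teacher, $K\ge1$ and a sufficiently large constant $B$. Let $\Theta_L$ contain the Transformers of depth at most $L$ with $F,R\le T^B$. For all large $T$,*

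$$\epsilon_{\rm real}(\Theta_L)\asymp\sqrt\eta\quad\text{if }\ C\log T\le L\le\frac{c\,\eta T}{\log T},\qquad\qquad\epsilon_{\rm real}(\Theta_L)\le T^{-K}\quad\text{if }\ L\ge C\eta T.$$

Up to a logarithm, the threshold is $T^{1-\bar\eta}$, and its exponent can be arbitrarily close to 1. Below the threshold, a rate-optimal way to imitate the loss form is to run the gain form.

**Remark 4.2** *Take $K\ge2$ and let both players use $\mathrm{TF}_1$ in a central game. Coupling round by round shows that their trajectory is within $2T^{1-K}$ of the gain-form teacher's in total variation. By Lemma D.1, their last policies converge in probability to $z^*$.*

### 4.3 IMITATION ERROR AND GAME-PLAYING CAPABILITY

One might hope that a sharper analysis could deduce good play from an error near the floor. A last-round error within a logarithm of the floor is not enough.

**Theorem 4.3** *For the loss-form tuned Euclidean teacher, there is a Transformer with one two-head masked attention layer and one MLP layer, of polynomial norm and range, whose embedding discards the losses. In every central game it satisfies $\mathrm{err}_T=O(\sqrt\eta\log T)$. There are two central games such that, whenever this Transformer plays, its expected last-round duality gap is at least $c$ in one of them.*

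## 5 CONCLUSION

For polynomially bounded Transformers imitating tuned Euclidean OMD on losses in central games, the best error stays at order $\sqrt\eta$ over a long range of depths and then collapses near depth $\eta T$. The cause is the sign of the importance-weighted feedback, which the designer of the teacher can change.

A factor of $\log T$ in the location of the threshold remains open. The lower bound also needs losses with densities. It makes no claim about Bernoulli losses or about a teacher that rounds its own inputs.

## REFERENCES

[S] *Provable strategic in-context learning of Transformers.* Manuscript.

E. Anand, A. Ateyeh, X. Cao, M. Dabagia. Continuous latent contexts enable efficient online learning in Transformers. arXiv:2605.09867, 2026.

Y. Bai, F. Chen, H. Wang, C. Xiong, S. Mei. Transformers as statisticians. NeurIPS, 2023.

Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. NeurIPS, 2023.

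C. Fiegel, P. Ménard, T. Kozuno, M. Valko, V. Perchet. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242, 2026.

D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

X. Gonzalez, L. Kozachkov, D. Zoltowski, K. Clarkson, S. Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.

M. Laskin et al. In-context reinforcement learning with algorithm distillation. ICLR, 2023.

L. Lin, Y. Bai, S. Mei. Transformers as decision makers. ICLR, 2024.

B. Liu, J. Ash, S. Goel, A. Krishnamurthy, C. Zhang. Transformers learn shortcuts to automata. ICLR, 2023.

C. Shi, K. Yang, J. Yang, C. Shen. Transformers as game players. NeurIPS, 2024.

A. Shih, S. Belkhale, S. Ermon, D. Sadigh, N. Anari. Parallel sampling of diffusion models. NeurIPS, 2023.

M. Simchowitz, D. Pfrommer, A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722, 2025.

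S. Tatikonda, S. Mitter. Control under communication constraints. *IEEE Trans. Automatic Control*, 2004.

P. Tichavský, C. Muravchik, A. Nehorai. Posterior Cramér–Rao bounds for discrete-time nonlinear filtering. *IEEE Trans. Signal Processing*, 1998.

A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

C. Wen, J. Lin, T. Darrell, D. Jayaraman, Y. Gao. Fighting copycat agents in behavioral cloning from observation histories. NeurIPS, 2020.

## A PROOF OF THEOREM 4.1

Lemma A.1 shows that an exponentially small Gaussian perturbation of the teacher's state grows to size $\sqrt\eta$, even for an observer who sees all later actions and losses. Lemma A.2 shows that the unread digits of a few losses act as such a perturbation. All $o(1)$ terms are uniform in the predictor and in the histories on which we condition.

**Dual Coordinates** Let $\mathcal V=\{v:\sum_av_a=0\}$, with orthogonal projection $\Pi$. Put $p_t=\Pi\nabla\psi(x_t)$ and $q_t=\Pi\nabla\psi(y_t)$. On the simplex, the map $x\mapsto\Pi\nabla\psi(x)$ has a $C^2$ local inverse $X$ near $p^*=\Pi\nabla\psi(x^*)$. The derivative $H=DX(p^*)$ is symmetric and positive definite on $\mathcal V$, and $\nabla X_a(p^*)=Hv_a$.

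When $x_t$ is near $x^*$, the point $X(p_t-\eta_t\Pi g_t)$ is feasible and satisfies the optimality condition of (1). Hence

$$p_{t+1}=(1-\eta_t\kappa_t)p_t-\frac{\eta_t\ell_t}{X_{a_t}(p_t)+\beta_t}v_{a_t}.\tag{2}$$

The analogous recursion holds for $q_t$ with $(b_t,1-\ell_t)$.

**The Extended Process** We extend (2) to all of $\mathcal V$. Fix a small $r>0$. Let $\chi:\mathcal V\to[0,1]$ be a smooth cutoff that equals 1 within distance $r$ of $p^*$ and 0 beyond distance $2r$, with $i$-th derivatives $O(r^{-i})$. Let $\bar\phi_{t,a}$ be the first-order Taylor polynomial of $1/(X_a+\beta_t)$ at $p^*$. Define

$$\pi=x^*+\chi\,(X-x^*),\qquad\phi_{t,a}=\bar\phi_{t,a}+\chi\Big(\frac1{X_a+\beta_t}-\bar\phi_{t,a}\Big).$$

For small $r$ and large $T$, the vector $\pi(p)$ is a probability vector, and everywhere on $\mathcal V$

$$\pi_a\ge x_a^*/2,\qquad\nabla\pi_a=O(1),\qquad\nabla\phi_{t,a}=-\frac{Hv_a}{(x_a^*)^2}+O(r),\qquad\nabla^2\phi_{t,a}=O(1).\tag{3}$$

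The implied constants do not depend on $r$. In the extended process, $a_t\sim\pi(p_t)$ and $p_{t+1}=\Gamma_t(p_t)$, where

$$\Gamma_t(p)=(1-\eta_t\kappa_t)p-\eta_t\ell_t\phi_{t,a_t}(p)v_{a_t}.$$

The opponent still follows (1). This process agrees with the true one while $\|p_t-p^*\|\le r$.

**Lemma A.1** *For a sufficiently small fixed $r$ there is $c_1>0$ such that the following holds for large $T$. Start the extended process at a round $\tau\ge T/2$, with $y_\tau$ fixed and $p_\tau\sim N(\bar p,\varsigma^2I_{\mathcal V})$. Let $O_t=(a_j,b_j,\ell_j)_{\tau\le j<t}$. For every $t\in[\tau,T]$, every function $\hat p$ of $O_t$ and every $\rho>0$,*

$$\mathbb P(\|p_t-\hat p\|\le\rho)\le C\rho\big(\varsigma^{-1}e^{-c_1\eta(t-\tau)}+\eta^{-1/2}\big).$$

**Proof:** Let $\mu_t$ be the conditional density of $p_t$ given $O_t$. The policy $y_t$ is a function of $O_t$, so the likelihood of $(a_t,b_t,\ell_t)$ depends on $p_t$ only through $\pi_{a_t}(p_t)$. The map $\Gamma_t$ differs from the identity by an $O(\eta)$-Lipschitz map, so it is a $C^2$ diffeomorphism. Bayes' rule and a change of variables give

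$$\mu_{t+1}(\Gamma_t(p))\det D\Gamma_t(p)\ \propto\ \mu_t(p)\,\pi_{a_t}(p).$$

In particular, every $\mu_t$ is positive and $C^1$. Put $S_t=\nabla\log\mu_t(p_t)\in\mathcal V$ and $n_t=\nabla\log\pi_{a_t}(p_t)$. Logarithmic differentiation yields

$$D\Gamma_t(p_t)^\top S_{t+1}=S_t+n_t-\nabla\log\det D\Gamma_t(p_t).$$

By (3), the last term is $O(\eta)$, and $D\Gamma_t(p_t)=I+\eta_tJ_t$ with

$$J_t=\frac{\ell_t}{(x^*_{a_t})^2}v_{a_t}v_{a_t}^\top H+O(r).$$

Since $n_t$ is bounded, it follows that

$$S_{t+1}=S_t+n_t-\eta_tJ_t^\top S_t+O(\eta+\eta^2\|S_t\|).$$

For the quadratic form $Q(S)=S^\top H^{-1}S$ we obtain

$$Q(S_{t+1})=Q(S_t)+2S_t^\top H^{-1}n_t-2\eta_t\frac{\ell_t\,S_{t,a_t}^2}{(x^*_{a_t})^2}+O\big(1+(r\eta+\eta^2)\|S_t\|^2\big).$$

Condition on $(p_t,O_t)$. The mean of $n_t$ is $\sum_a\nabla\pi_a(p_t)=0$. The losses have densities, so $\lambda=\min_{a,b}G_{ab}$ is positive. Therefore

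$$\mathbb E\Big[\frac{\ell_tS_{t,a_t}^2}{(x^*_{a_t})^2}\,\Big|\,p_t,O_t\Big]=\sum_a\frac{\pi_a(p_t)(Gy_t)_a}{(x_a^*)^2}S_{t,a}^2\ge\frac\lambda2\|S_t\|^2.$$

For small $r$ and large $T$, this gives $\mathbb EQ(S_{t+1})\le(1-2c_1\eta)\,\mathbb EQ(S_t)+C$. Initially $\mathbb EQ(S_\tau)\le C\varsigma^{-2}$, so

$$\mathbb E\|S_t\|\le C\big(\varsigma^{-1}e^{-c_1\eta(t-\tau)}+\eta^{-1/2}\big).$$

Fix a unit vector $e\in\mathcal V$. On almost every line parallel to $e$, the density $\mu_t$ is integrable. Its supremum on such a line is therefore at most the integral of $|\partial_e\mu_t|$ along that line. Integrating over these lines gives

$$\mathbb P\big(|\langle p_t-\hat p,e\rangle|\le\rho\mid O_t\big)\le2\rho\int|\partial_e\mu_t|\le2\rho\,\mathbb E[\|S_t\|\mid O_t].$$

Taking expectations proves the lemma. $\square$

**A Block of Hidden Digits** The vectors $\xi(a,b)=(-v_a/x_a^*,\ v_b/y_b^*)$ span $\mathcal V\times\mathcal V$. Indeed, if $(w,w')\in\mathcal V\times\mathcal V$ is orthogonal to all of them, then all the ratios $w_a/x_a^*$ and $w'_b/y^*_b$ are equal. Their common value is zero because $\sum_aw_a=0$.

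Fix a sequence of $m=2A-2$ action pairs $(a^i,b^i)$ whose vectors form a basis, and call it the *pattern*. Starting at $s=\lceil T/2\rceil$, consider $\lceil\eta^{-1/2}\rceil$ consecutive blocks of $m$ rounds.

Suppose that $\|z_s-z^*\|\le r_T$. Each step moves the policies by $O(\eta)$, so they stay within $o(1)$ of $z^*$ throughout these blocks. Each block then shows the pattern with conditional probability at least $c$. Hence some block shows it with probability $1-o(1)$. Let $\tau$ be the round just after the first such block, so that $\tau\le T/2+O(\sqrt T)$.

**Lemma A.2** *Let $k\to\infty$ and $\varsigma=\eta^22^{-k}$. Condition on $\tau$ and on the exact history before the successful block, with $\|z_s-z^*\|\le r_T$. Let $\ell\in[0,1]^m$ be the losses in that block, and let $[\ell]$ be their truncations to $k$ binary digits. If $Z\sim N(0,\varsigma^2I_{\mathcal V})$ is independent of the play, then*

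$$\mathrm{TV}\big(([\ell],p_\tau,q_\tau),\ ([\ell],p_\tau+Z,q_\tau)\big)=o(1).$$

**Proof:** The conditional density of $\ell$ is proportional to $\prod_i\nu_{a^ib^i}(\ell_i)$ times the probabilities of the prescribed actions. Those probabilities have product $(1+o(1))\prod_ix^*_{a^i}y^*_{b^i}$. At a cost of $o(1)$ in total variation, we may thus take the losses to be independent.

Write $\ell=[\ell]+2^{-k}U$. The averages of a density over dyadic cells converge to it in $L^1$. At a further cost of $o(1)$, we may take $U$ to be uniform on $[0,1]^m$ and independent of $[\ell]$.

Fix $[\ell]$, and let $t_i$ be the $i$-th round of the block. Each step of (2) has Jacobian $I+O(\eta)$, so

$$\frac{\partial(p_\tau,q_\tau)}{\partial U_i}=2^{-k}\eta_{t_i}\big(\xi(a^i,b^i)+o(1)\big).$$

Let $M:\mathbb R^m\to\mathcal V\times\mathcal V$ have columns $2^{-k}\eta_{t_i}\xi(a^i,b^i)$. Then $\|M^{-1}\|\le C2^k/\eta$. Moreover, $(p_\tau,q_\tau)$ is a constant plus $M\Psi(U)$, where $\Psi(0)=0$ and $\|D\Psi-I\|=o(1)$ on the cube.

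The map $\Psi$ is injective. So $\Psi(U)$ has density at most $1+o(1)$, supported within distance $o(1)$ of the cube. It follows that $\mathrm{TV}(\Psi(U),U)=o(1)$. Translating $U$ by a vector $w$ changes its law by at most $\|w\|_1$ in total variation. The remaining distance is therefore at most

$$2\,\mathrm{TV}(\Psi(U),U)+\mathbb E\|M^{-1}(Z,0)\|_1=o(1)+O(\eta).\qquad\square$$

**Proof:** [Proof of Theorem 4.1] Set $c_0=c_1/10$ and $k=\lfloor c_0\eta T\rfloor$.

**Case 1** Project $f(D_{t-1})$ onto a fixed compact convex neighborhood of $x^*$ in the open simplex, and let $\hat p$ be the dual coordinate of the result. On $\mathcal E$ we have $\|p_t-\hat p\|\le C\|x_t-f(D_{t-1})\|$. Also on $\mathcal E$, the true process agrees from round $\tau$ onward with the extended process started at $(p_\tau,q_\tau)$.

The extended process depends on the past only through $(p_\tau,q_\tau)$. The predictor depends on the losses of the successful block only through $[\ell]$. By Lemma A.2, replacing $p_\tau$ by $p_\tau+Z$ thus changes the joint law of $(p_t,\hat p)$ in the extended process by $o(1)$.

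After this replacement, condition also on $\ell$ and apply Lemma A.1. Since $t-\tau\ge T/5$ and $\eta\ge1/T$,

$$\varsigma^{-1}e^{-c_1\eta(t-\tau)}\le T^2e^{-c_1\eta T/10}\le1$$

for large $T$. Hence, for every fixed $\rho>0$,

$$\mathbb P\big(\mathcal E,\ \|x_t-f(D_{t-1})\|\le\rho\sqrt\eta\big)\le C\rho+o(1).$$

Choose $\rho=1/(8C)$. Since $\mathbb P(\mathcal E)\ge1/2$, the Euclidean error exceeds $\rho\sqrt\eta$ with probability at least $1/4$. Thus $\mathrm{err}_t(f)\ge\rho\sqrt\eta/8$.

**Case 2** Measure the distance between two token sequences by the largest distance between corresponding tokens. On tokens of norm at most $R$, each layer multiplies this distance by at most $1+3F^3R^2\le(FR)^4$. The embedding and the readout each contribute a factor $F$, and softmax is 1-Lipschitz. Truncating every loss to $k$ digits therefore changes the output by at most

$$(FR)^{6L}2^{-k}\le2^{1-c_0\eta T/2}=o(\sqrt\eta).$$

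The Transformer applied to truncated losses falls under Case 1, which completes the proof. $\square$

## B PROOF OF THEOREM 4.2

Put $\gamma=1/(2A)$. When the inequality constraints are inactive, the Euclidean update is

$$\Phi_\alpha(x,a,\ell)=x-\eta\Big(\kappa(x-u)+\frac{\ell-\alpha}{x_a+\beta}v_a\Big).$$

The *$\alpha$-restart at $s$* is the sequence defined by $x'_s=u$ and $x'_{j+1}=\Phi_\alpha(x'_j,a_j,\ell_j)$, driven by the recorded history.

**Readout** One MLP of width $O(A/\epsilon)$ applies to each coordinate the piecewise linear interpolant of $\log$ on $[\gamma,1]$ with mesh $\epsilon$, extended by constants. Followed by softmax, it turns any vector $\hat x$ into a policy within $C(\|\hat x-x\|+\epsilon)$ of any policy $x$ whose entries are at least $\gamma$. It therefore suffices to estimate $x_t$ in a register of token $t-1$.

**Lemma B.1** *Partition $[T]$ into intervals of length at most $N$, and let $s_t$ be the start of the interval containing $t$. For either $\alpha$, there is a Transformer of depth $O(\eta N+\log(1/\epsilon))$, with dimension $O(A)$, $O(1)$ heads and polynomial norm and range, that has the following property. If the $\alpha$-restart at $s_t$ has all entries at least $\gamma$ through round $t$, then token $t$ ends up holding $x'_{t+1}$ to accuracy $\epsilon$.*

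**Proof:** Token $j$ keeps an estimate $Y_j$ of $x'_j$ and an estimate $w_j$ of $w_j^*=1/(x'_{j,a_j}+\beta)$. Initially $Y_j=u$ and $w_j=0$. A sweep computes

$$d_j=\kappa(Y_j-u)+(\ell_j-\alpha)w_jv_{a_j}$$

and then simultaneously sets

$$Y_j\leftarrow\mathrm{clip}_{[\gamma,1]}\Big(u-\eta\sum_{i=s_j}^{j-1}d_i\Big),\qquad w_j\leftarrow\frac12+\Big(1-\frac{Y_{j,a_j}+\beta}2\Big)w_j.$$

**Step 1: implementation.** Since $\sigma(y)-\sigma(-y)=y$, two self-attention heads exactly multiply a bilinear form of a token by a linear function of it. This gives $d_j$ and the new $w_j$. The positional encodings $(1,j,js_j)$ let two masked heads form

$$\sigma\big(j(i-s_j+1)\big)-\sigma\big(j(i-s_j)\big)=j\,\mathbb I\{i\ge s_j\},$$

which yields $\sum_{i=s_j}^jd_i$. MLP layers subtract $d_j$, clip, and overwrite registers. A sweep thus takes $O(1)$ layers. On every input $Y_j\in[\gamma,1]^A$ and $w_j\in[0,1/\gamma]$, so the range is polynomial.

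**Step 2: convergence.** Write $s=s_t$ and $\Lambda=4/\gamma^2$. The exact values $(x'_j,w_j^*)$ for $s\le j\le t$ are a fixed point of the sweep. Define

$$E=\max_{s\le j\le t}e^{-\Lambda\eta(j-s)}\|Y_j-x'_j\|_\infty,\qquad E'=\max_{s\le j\le t}e^{-\Lambda\eta(j-s)}|w_j-w_j^*|.$$

We have $\eta\sum_{i<j}e^{\Lambda\eta(i-j)}\le1/\Lambda$ and $w^*_j\le1/\gamma$. Hence one sweep gives

$$E_{\rm new}\le\frac{E+E'}\Lambda,\qquad E'_{\rm new}\le\Big(1-\frac\gamma2\Big)E'+\frac E{2\gamma}.$$

So $E'+E/\gamma$, which is initially at most $2/\gamma$, shrinks by a factor $1-\gamma/4$ in each sweep. After $n$ sweeps, output $u-\eta\sum_{i=s}^td_i$. Its distance from $x'_{t+1}$ is at most $Ce^{\Lambda\eta N}(1-\gamma/4)^n$, which is below $\epsilon$ for some $n=O(\eta N+\log(1/\epsilon))$. $\square$

**Lemma B.2** *Let the game be central and let the teacher use $\alpha\in\{0,1\}$. Let $x'$ be the $1$-restart at $s$, and let $s\le t\le T$ with $t-s=O(\eta^{-1}\log T)$. Let $\mathcal B_t$ be the event that $\|x_j-u\|$ and $\|x'_j-x_j\|$ are at most $1/(4A)$ for all $j\in[s,t]$. For large $T$, we have $\mathbb P(\mathcal B_t)\ge1-e^{-T^c}$ and*

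$$\mathbb E\big[\|x'_t-x_t\|^2\,\mathbb I_{\mathcal B_t}\big]\le e^{-c_2\eta(t-s)}\,\mathbb I\{s>1\}+C(1-\alpha)\eta,$$

*where $c_2>0$ depends only on $A$.*

**Proof:** Put $\delta_j=x'_j-x_j\in\mathcal V$. On $\mathcal B_j$ the constraints are inactive. Writing $a=a_j$, we get $\delta_{j+1}=M_j\delta_j+\eta\zeta_j$, where

$$M_j=(1-\eta\kappa)I-\frac{\eta(1-\ell_j)\,v_av_a^\top}{(x_{j,a}+\beta)(x'_{j,a}+\beta)},\qquad\zeta_j=\frac{(1-\alpha)v_a}{x_{j,a}+\beta}.$$

The matrix $M_j$ is symmetric, equals $I+O(\eta)$, and satisfies $0\preceq M_j\preceq I$. Hence $\|M_j\delta_j\|^2\le\delta_j^\top M_j\delta_j$, and

$$\|\delta_{j+1}\|^2\le\|\delta_j\|^2-\tfrac\eta4(1-\ell_j)\delta_{j,a}^2+2\eta\langle\delta_j,\zeta_j\rangle+C(1-\alpha)\eta^2.\tag{4}$$

Given the past, the mean of $(1-\ell_j)\delta_{j,a}^2$ is at least $0.1\gamma\|\delta_j\|^2$. Since $\sum_av_a=0$, the mean of $\zeta_j$ has norm at most $C(1-\alpha)\beta$. Using $\beta^2=\eta$, Young's inequality and $\mathcal B_{j+1}\subseteq\mathcal B_j$, we obtain

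$$\mathbb E[\|\delta_{j+1}\|^2\mathbb I_{\mathcal B_{j+1}}]\le(1-c_2\eta)\,\mathbb E[\|\delta_j\|^2\mathbb I_{\mathcal B_j}]+C(1-\alpha)\eta^2.$$

Iterating proves the moment bound, because $\|\delta_s\|\le1$ and $\delta_s=0$ when $s=1$.

For the probability bound, Lemma D.1 gives $\|x_j-u\|\le1/(5A)+o(1)$ for all $j$, and hence the same bound on $\|\delta_s\|$. The centered versions of $2\eta\langle\delta_j,\zeta_j\rangle\mathbb I_{\mathcal B_j}$ are martingale differences of size $O(\eta)$. By Azuma's inequality, their partial sums stay below $\eta^{1/4}$ except with probability $e^{-T^c}$. Their conditional means and the last term of (4) sum to $O(\sqrt\eta\log T)$. Induction on $j$ then gives $\|\delta_j\|^2\le\|\delta_s\|^2+o(1)<(4A)^{-2}$ throughout. $\square$

**Proof:** [Proof of Theorem 4.2] Take $\epsilon=T^{-K-1}$ in Lemma B.1 and in the readout.

For $\mathrm{TF}_0$, use $\alpha=0$ and the single interval $[T]$. By Lemma D.1, except with probability $e^{-T^c}$, the teacher equals the $0$-restart at 1 and has entries at least $\gamma$. This proves part 1, with depth $O(\eta T)$.

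For $\mathrm{TF}_1$, let $N=\lceil(2K+2)\log T/(c_2\eta)\rceil$. Run two copies of Lemma B.1 with $\alpha=1$. The intervals of the first copy start at $1,2N+1,4N+1,\dots$, and those of the second start at $1,N+1,3N+1,\dots$. For each token $j$, at least one copy has $s_j=1$ or $j-s_j\ge N$, and a positional bit selects that copy. The depth is $O(\eta N+\log T)=O(\log T)$.

On $\mathcal B_t$ the selected restart has entries at least $\gamma$. Lemmas B.1 and B.2 therefore give

$$\mathrm{err}_t(\mathrm{TF}_1)\le CT^{-K-1}+C(1-\alpha)\sqrt\eta+e^{-T^c},$$

where $\alpha$ is the teacher's baseline. This proves parts 2 and 3. $\square$

## C PROOF OF THEOREM 4.3

**Proof:** Let $\rho>0$ be a small constant depending on $A$. Set $N=\lfloor\rho/\eta\rfloor$, $s=T-N$ and $q=\lceil\log_2T\rceil$.

**Step 1: the model.** With $P_n$ the Legendre polynomials, define

$$\mathcal K(\theta)=\sum_{n=0}^q(2n+1)P_n(2\theta-1),\qquad\theta\in[0,1].$$

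By orthogonality, $\int_0^1\mathcal KP=P(1)$ for every polynomial $P$ of degree at most $q$. Also $\int_0^1\mathcal K^2=(q+1)^2$, so $\int_0^1|\mathcal K|\le q+1$. Set

$$w_i=\int_{i/N}^{(i+1)/N}\mathcal K,\qquad\hat x=\sum_{i=0}^{N-1}w_i\,e_{a_{s+i}}.$$

Give token $s+i$ the positional encoding $w_i$, and give earlier tokens the encoding zero. Two masked heads with scores $\sigma(\pm(T-1)w_i)$ and values $\pm e_{a_{s+i}}$ compute $\hat x$ at token $T-1$. Finish with the readout of Appendix B, using $\epsilon=1/T$.

**Step 2: the teacher is close to a polynomial.** By Lemma D.1, we may condition on a history with $\|z_s-(u,u)\|\le1/(4A)$. For small $\rho$, the next $N$ iterates stay within $1/(4A)$ of $z_s$, and the constraints are inactive. Thus

$$z_{j+1}=z_j+\eta h(z_j)+\eta m_j,$$

where the $m_j$ are bounded martingale differences and $h$ is rational with denominators $z_i+\beta$.

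On the complex ball of radius $1/(2A)$ about $z_s$, the map $h$ is holomorphic. There $h$ and its derivative are bounded in terms of $A$ alone. By Cauchy's existence theorem, for small $\rho$ the solution of $\dot{\bar z}=h(\bar z)$ with $\bar z(0)=z_s$ is holomorphic on the disc of radius $2\rho$ and stays within $1/(4A)$ of $z_s$. Its Taylor polynomial of degree $q$ therefore approximates it on $[0,\rho]$ to within $C2^{-q}$.

Doob's inequality bounds the expected largest partial sum of the $\eta m_j$ by $C\eta\sqrt N$. The Euler discretization errors sum to $O(\eta)$. Grönwall's inequality now gives

$$\mathbb E\max_{i\le N}\|z_{s+i}-\bar z(\eta i)\|\le C\sqrt\eta.\tag{5}$$

**Step 3: the error.** Let $\bar x$ be the first component of $\bar z$. We pass from $\hat x$ to $x_T$ by four replacements, and bound the expected cost of each.

- Replacing every $e_{a_{s+i}}$ by $x_{s+i}$ costs at most $(\sum_iw_i^2)^{1/2}\le(q+1)/\sqrt N$.
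- Replacing $\sum_iw_ix_{s+i}$ by $\int_0^1\mathcal K(\theta)\bar x(\eta N\theta)\,d\theta$ costs $Cq\sqrt\eta$, by (5).
- Replacing this integral by $\bar x(\eta N)$ costs $Cq2^{-q}$, by the reproducing property.
- Replacing $\bar x(\eta N)$ by $x_T$ costs $C\sqrt\eta$, by (5).

The total is $O(\sqrt\eta\log T)$.

**Step 4: deployment.** Take two games $G_{ab}=\frac14+\frac12d_a\mathbb I\{a=b\}$ with continuous noise, whose vectors $d$ are near the all-ones vector and are not proportional. Both games are central. Their unique equilibrium policies are proportional to $(1/d_a)_a$, so they differ. The sum over the two games of $\max_b(x^\top G)_b-\mathrm{value}(G)$ is thus a positive continuous function of $x$, and it is at least some $2c>0$.

The model ignores losses, so the law of its last policy is the same in both games. Its expected duality gap is therefore at least $c$ in one of them. $\square$

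## D AUXILIARY LEMMA

**Lemma D.1** *Consider the tuned Euclidean teacher, either in loss form in a regular game or in gain form in a central game. For large $T$, with probability at least $1-e^{-T^c}$,*

$$\|z_t-z^*\|\le e^{-\eta\kappa(t-1)}\|z_1-z^*\|+o(1)\qquad\text{for all }t\le T,$$

*where the $o(1)$ term is deterministic. In particular, Assumption 4.1 holds. In a central game, also $\|z_t-(u,u)\|\le1/(5A)+o(1)$ for all $t\le T$.*

**Proof:** Let $z^\kappa$ be the saddle point of $x^\top Gy+\frac\kappa2\|x\|^2-\frac\kappa2\|y\|^2$ over the simplices. Its duality gap is at most $\kappa$, so uniqueness of the equilibrium gives $z^\kappa\to z^*$. In particular, $z^\kappa$ is feasible for (1) when $T$ is large.

Put $\mathcal G(z)=(Gy,\mathbf 1-G^\top x)$. The optimality of $z^\kappa$ gives

$$\langle\mathcal G(z)+\kappa z,\,z-z^\kappa\rangle\ge\kappa\|z-z^\kappa\|^2.$$

Let $g_t$ now stack the estimators of both players, and put $V_t=\|z_t-z^\kappa\|^2$. Projection is nonexpansive, so $V_{t+1}\le V_t+\Delta_t$, where

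$$\Delta_t=-2\eta\langle g_t,z_t-z^\kappa\rangle+\eta^2\|g_t\|^2.$$

Write $\mathbb E_t$ for expectation given the past. We have $\|g_t\|\le C/\beta$ and $\mathbb E_t\|g_t\|^2\le C/\beta$. Hence $|\Delta_t|\le C\sqrt\eta$ and $\mathbb E_t\Delta_t^2\le C\eta^{3/2}$. Moreover,

$$\mathbb E_tg_t=\mathcal G(z_t)-\alpha\mathbf 1+\kappa z_t-\varrho_t,\qquad\varrho_{t,i}=\frac{\beta\,(\mathcal G(z_t)_i-\alpha)}{z_{t,i}+\beta}.$$

If $\alpha=0$, then $\varrho_t\ge0$, so $\langle\varrho_t,z_t-z^\kappa\rangle\le\langle\varrho_t,z_t\rangle\le2A\beta$. If $\alpha=1$, the same inner product is at most $C\beta$ whenever the entries of $z_t$ are at least $1/(2A)$. In these cases,

$$V_{t+1}\le(1-2\eta\kappa)V_t+C\eta^{3/2}+(\Delta_t-\mathbb E_t\Delta_t).\tag{6}$$

Let $\delta=\sqrt\eta/\kappa$, which is a negative power of $T$. For each $t$, the martingale sum

$$\sum_{j<t}(1-2\eta\kappa)^{t-1-j}(\Delta_j-\mathbb E_j\Delta_j)$$

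has increments at most $C\delta$ and total conditional variance at most $C\delta$. Freedman's inequality (Freedman, 1975) states that a martingale with increments at most $M$ and total conditional variance at most $v$ exceeds $y$ with probability at most $\exp(-y^2/(2v+2My))$. So all these sums are at most $\delta^{1/3}$, except with probability $Te^{-c\delta^{-1/3}}$. On this event, unrolling (6) gives

$$V_t\le(1-2\eta\kappa)^{t-1}V_1+C\delta^{1/3}.$$

Together with $z^\kappa\to z^*$, this is the stated bound. In a central game it implies $\|z_t-z_1\|\le2\|z_1-z^*\|+o(1)\le1/(5A)+o(1)$. For $\alpha=1$, the condition on the entries of $z_t$ therefore holds by induction on $t$. Finally, $\eta\kappa T\to\infty$, which gives Assumption 4.1. $\square$
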